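\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cond}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}
\newcommand{\Mean}{\mathrm{E}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Weak Oracle Property for Robust Treatment
Learning with NP-Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Song and Lu estimate an optimal treatment regime by three folded-concave
penalized regressions, one of which may be misspecified. Their main theorem
gives support recovery and $L_\infty$ rates for all three when the dimension
is of non-polynomial (NP) order in the sample size. Its proof uses two
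theorems of Fan and Lv, Miranda's existence theorem, a second-order analysis
and a chaining bound.

We give a proof that uses none of these. Each loss is minimized over a small
cube, and a one-line comparison with a Newton step shows that the minimizer
is interior. The only results quoted are the inequalities of Hoeffding and
Bernstein, and the assumption on the local concavity of the penalties is not
needed. The printed theorem requires two corrections, one to its probability
bound and one to its lower bounds on the tuning parameters. Both agree with
what the original argument does, and we show by counterexamples that the
theorem is false without them.
\end{abstract}

\section{Introduction}
Patients differ in how they respond to treatment, and personalized medicine
seeks rules that choose a treatment from a patient's covariates. Such a rule
is called a treatment regime. It can be estimated by modelling the whole
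conditional mean of the response, as in $Q$-learning \citep{watkins1992}, or
only the contrast between treatments, as in $A$-learning \citep{murphy2003}.

With many covariates, one must also decide which of them enter the rule.
\citet{qian2011} bounded the loss in value of a rule fitted with an $L_1$
penalty. \citet{lu2013} gave a penalized least squares form of $A$-learning
that tolerates a wrong baseline model in fixed dimension. \citet{ssl},
henceforth SSL, carried that method to NP dimensionality with an estimated
propensity score. Their main result, Theorem 1, is a weak oracle property in
the sense of \citet{lv2009}. Later work such as \citet{shi2018} and
\citet{jeng2018} treats other estimators, and we know of no second proof of
this theorem. Throughout, we refer to the October 2015 arXiv version of SSL.
We have not compared it with the journal text.

There are two usual ways to produce a sparse local minimizer with an
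$L_\infty$ error bound. The first solves the score equation in a cube by the
theorem of Miranda or of Brouwer \citep{fan2011,ravikumar2011,zhang2012}. For
a nonconvex problem, one must then check that the solution is a minimum. This
is the route of SSL. The second is the primal-dual witness method
\citep{wainwright2009,loh2017}, which minimizes over the true support and
controls the minimizer through convexity or restricted strong convexity.
Neither property is assumed here for the misspecified nonlinear model.

In this paper, we take the cube from the first method and the restricted
minimization from the second. If a Newton step from the minimizer stays in
the cube, it is a feasible descent direction unless it is zero, so it is
zero. This removes both the fixed point theorem and the second-order check.
Two further changes shorten the probabilistic part. A single grid replaces
symmetrization and chaining, and one identity for the score handles the
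important and the unimportant coordinates together. The ingredients are
classical: minimization over a small neighborhood \citep{fan2001}, scaled
gradients as descent directions \citep{bertsekas1999}, and a union bound over
a net \citep{vershynin2018}. Our contribution is to show that they suffice.

Section 2 recalls the estimators. Section 3 states the theorem, compares it
with the printed one, and gives the two propositions behind the proof.
Section 4 concludes. The Appendix contains the remaining conditions, the
proofs and the counterexamples.

\section{Method}
We observe $n$ independent subjects with deterministic covariates
$x_i\in\mathbb{R}^p$, treatments $A_i\in\{0,1\}$ and responses
\[
Y_i=h_0(x_i)+A_i\,x_i^T\beta_0+e_i .
\]
The function $h_0$ is arbitrary. The errors have mean zero and are independent
of the treatments. The optimal regime is $I(x^T\beta_0>0)$. The propensity
score is $\pi_i=\Pr(A_i=1)=\pi(x_i,\alpha_0)$, where
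$\pi(x,\alpha)=1/\{1+\exp(-x^T\alpha)\}$. For the mean
$\mu_i=h_0(x_i)+\pi_ix_i^T\beta_0$ one posits a working model
$\Phi(x_i,\theta)$, which is twice continuously differentiable in
$\theta\in\mathbb{R}^q$ and may be wrong.

The first-step estimators $\hat\alpha$ and $\hat\theta$ are local minimizers of
\begin{align}
&\frac1n\sum_{i=1}^n\left[\log\{1+\exp(x_i^T\alpha)\}-A_ix_i^T\alpha\right]
 +\lambda_\alpha\sum_{j=1}^p\rho_\alpha(|\alpha^j|),\label{alpha}\\
&\frac1{2n}\sum_{i=1}^n\{Y_i-\Phi(x_i,\theta)\}^2
 +\lambda_\theta\sum_{j=1}^q\rho_\theta(|\theta^j|).\label{theta}
\end{align}
With $\hat\pi_i=\pi(x_i,\hat\alpha)$ and $\hat\Phi_i=\Phi(x_i,\hat\theta)$,
the second-step estimator $\hat\beta$ is a local minimizer of
\begin{equation}\label{beta}
\frac1{2n}\sum_{i=1}^n\{Y_i-\hat\Phi_i-(A_i-\hat\pi_i)x_i^T\beta\}^2
 +\lambda_\beta\sum_{j=1}^p\rho_\beta(|\beta^j|).
\end{equation}
This is the normalization in the proofs of SSL, whose subscripts $1,2,3$ are
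our $\alpha,\beta,\theta$. Writing $1/n$ for $1/(2n)$ only halves a tuning
parameter and affects no condition below.

\begin{cond}\label{condpen}
Each penalty $\rho$, which may depend on $n$, is nondecreasing, concave and
continuously differentiable on $[0,\infty)$, and $\rho'(0+)$ is a positive
constant.
\end{cond}

\section{Non-asymptotic weak oracle properties}
The targets of the three estimators are $\alpha_0$, $\beta_0$ and a sparse
least false parameter $\theta^\star$. The letter $\iota$ stands for any of
$\alpha,\beta,\theta$. Let $M_\iota$ be the support of the target, $s_\iota$
its size, and $d_{n\iota}$ half the smallest absolute value of a nonzero
coordinate. Subscripts $1$ and $2$ denote the coordinates in and outside the
support. In particular, $\alpha_1,\beta_1,\theta_1^\star$ are the nonzero
parts of the targets. A support may be empty, and conditions on it are then
void.

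The design matrix $X$ has columns $x^j$ with $\|x^j\|_2=\sqrt n$, and column
blocks $X_{1\alpha},X_{2\alpha}$ and $X_{1\beta},X_{2\beta}$. Put
$\Delta=\diag\{\pi_i(1-\pi_i)\}$, $B_\alpha=X_{1\alpha}^T\Delta X_{1\alpha}$
and $B_\beta=X_{1\beta}^T\Delta X_{1\beta}$. The vector
$\Phi(\theta)\in\mathbb{R}^n$ has Jacobian $\phi(\theta)$, with columns
$\phi^l(\theta)$ and column blocks $\phi_1(\theta),\phi_2(\theta)$. We omit
the argument when it is $\theta^\star$. We write $\circ$ for the entrywise
product, $P(\Psi)$ for the orthogonal projection on the column space of
$\Psi$, and $\|\Psi\|_\infty$ for the largest $L_1$ norm of a row. Also
$\|\zeta\|_{\psi_1}=\inf\{u>0:\Mean\exp(|\zeta|/u)\le2\}$.

Fix constants $\gamma_\iota\in(0,1/2]$, $a_\iota\in[0,1/2]$, $C\in(0,1)$ and
$K>0$, and set
\[
r_\iota=n^{-\gamma_\iota}\log n .
\]
The \emph{cube of radius $r$} about a target is the set of vectors that vanish
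outside its support and lie within $r$ of it in the $L_\infty$ norm. Let
$H_\alpha,H_\beta,H_\theta$ be the cubes of radii $r_\alpha,r_\beta,Kr_\theta$
about $\alpha_0,\beta_0,\theta^\star$.

\subsection{Weak oracle properties}
As in SSL, we assume $\log p=O(n^{1-2d_\beta})$ and
$\log q=O(n^{1-2d_\theta})$, where $d_\beta,d_\theta\in(0,1/2)$ are the
exponents in Condition \ref{condlambda}.

\begin{thm}[Weak oracle property]\label{main}
Suppose that Conditions \ref{condpen}, \ref{condPhi}, \ref{condregu},
\ref{conddesign} and \ref{condlambda} hold, that
$\max_i\|e_i\|_{\psi_1}=O(1)$, and that
\begin{equation}\label{noise}
\lambda_\alpha\gg\sqrt{\frac{\log p}{n}},\qquad
\lambda_\beta\gg n^{a_\beta}\sqrt{\frac{\log n}{n}},\qquad
\lambda_\theta\gg n^{a_\theta}\sqrt{\frac{\log n}{n}}.
\end{equation}
For every fixed $\nu\ge1$ there is a constant $\bar c$ such that, with
probability at least $1-\bar c\,n^{-\nu}$, the losses \eqref{alpha},
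\eqref{theta} and \eqref{beta} have local minimizers $\hat\alpha$,
$\hat\theta$ and $\hat\beta$ satisfying
\begin{enumerate}
\item[(a)] $\hat\alpha_2=0$, $\hat\beta_2=0$, $\hat\theta_2=0$;
\item[(b)] $\|\hat\alpha_1-\alpha_1\|_\infty\le r_\alpha$,
$\|\hat\beta_1-\beta_1\|_\infty\le r_\beta$,
$\|\hat\theta_1-\theta_1^\star\|_\infty\le Kr_\theta$.
\end{enumerate}
\end{thm}

\begin{remark}[Two corrections]\label{corrections}
Conclusions (a) and (b) are those of SSL. Their printed statement is false in
two other respects, as Appendix \ref{appcounter} shows.

First, it has failure probability $\bar c/(n+p+q)$. The union bound in their
Appendix G yields the order $1/n+1/p+1/q$. Theorem \ref{main} implies that
bound. It also gives the printed bound whenever $p$ and $q$ are polynomial
in $n$.

Second, it omits \eqref{noise}, although their proof uses all three parts.
The first part is implied by the hypotheses of Theorem 2 of \citet{fan2011},
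which SSL invoke for $\hat\alpha$. The other two are used in Step 2 of their
Appendix C, where terms of order
$n^{a_\iota}\sqrt{n\log n}/(n\lambda_\iota)$ are taken to be $o(1)$. Note that
\eqref{noise} follows from the other assumptions if $d_\alpha\le d_\beta$,
$a_\beta+d_\beta\le1/2$ and $a_\theta+d_\theta\le1/2$. In general, none of
its three parts can be deleted.
\end{remark}

\begin{remark}[The other hypotheses]
The conditions below are those of SSL, weakened in three places. We drop their
assumption $\lambda\kappa=o(\tau)$ on the local concavity of the penalties, we
drop their separate upper bounds on the sparsity exponents, and we have
$\log n$ in \eqref{xphi} where they have $\log^3n$.

Where their text is ambiguous or misprinted, we follow their proof. It uses
Condition \ref{condregu}, which the statement does not name. It takes
$d_{n\theta}$ to be half the minimal signal, evaluates $\rho_\alpha'$ at
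$d_{n\alpha}$ in \eqref{cross2}, and chooses the radius constant $K$ larger
than the constant in \eqref{mis1}. Finally, \eqref{hess} is printed as a bound
on a largest eigenvalue with $|\phi^l|$ in place of $\phi^l$, and is used as a
two-sided bound on a Taylor remainder. We state the two-sided bound. It
follows from the printed form when the second derivatives are also taken in
absolute value, as in Condition 2 of \citet{fan2011}.
\end{remark}

\subsection{The misspecified function}
By the \emph{bounded case} we mean that the $|e_i|$ are bounded by a constant,
as they are when the response is bounded. Put
$B_\theta(\delta)=\phi_1(\delta)^T\phi_1(\delta)$.

\begin{cond}\label{condPhi}
For a constant $K_0<K$, uniformly in $\delta,\delta'\in H_\theta$ and $l\le q$,
\begin{align}
&\|B_\theta(\delta)^{-1}\phi_1(\delta)^T(\mu-\Phi)\|_\infty\le K_0r_\theta,
 \label{mis1}\\
&\|\phi_2(\delta)^T[I-P\{\phi_1(\delta)\}](\mu-\Phi)\|_\infty
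 =O(n^{1-d_\theta}\sqrt{\log n}),\label{mis2}\\
&\|B_\theta(\delta)^{-1}\|_\infty=O(b_\theta/n),\label{invtheta}\\
&\|\phi_2(\delta)^T\phi_1(\delta)B_\theta(\delta)^{-1}\|_\infty
 \le\min\left\{C\frac{\rho_\theta'(0+)}{\rho_\theta'(d_{n\theta})},
 O(n^{a_\theta})\right\},\label{irrtheta}\\
&\|\phi^l\circ(\one+|X\beta_0|)\|_2=O(\sqrt n),\label{phinorm}\\
&\sum_{k\in M_\theta}\sup_{\theta\in H_\theta}
 \|\partial_k\phi^l(\theta)\circ(\one+|X\beta_0|)\|_2
 =O\left(\frac{n^{1/2+\gamma_\theta}}{\sqrt{s_\theta}\log n}\right),
 \label{dphi}\\
&\Big\|\sum_{i=1}^n\phi^l(x_i,\delta)\,\nabla^2_{\theta_1}\Phi(x_i,\delta')
 \Big\|_2=O(n).\label{hess}
\end{align}
In the unbounded case, $\log n$ is replaced by $\log^2n$ in \eqref{dphi}, and
$\max_l\|\phi^l\|_\infty=o(n^{d_\theta}/\sqrt{\log n})$.
\end{cond}

\subsection{The design matrix}
Put $W(\delta)=\diag\{\mu-\Phi(\delta)\}$ and
$W_\beta=\Delta-\Delta X_{1\beta}B_\beta^{-1}X_{1\beta}^T\Delta$.

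\begin{cond}\label{condregu}
Uniformly in $\delta\in H_\theta$ and $j\le p$,
\begin{align}
&\|B_\beta^{-1}X_{1\beta}^T\Delta W(\delta)X_{1\alpha}B_\alpha^{-1}\|_\infty
 =O(b_{\alpha\beta}/n),\label{cross1}\\
&\|X_{2\beta}^TW_\beta W(\delta)X_{1\alpha}B_\alpha^{-1}\|_\infty
 \le\min\left\{o\left(\frac{\lambda_\beta\rho_\beta'(0+)}
 {\lambda_\alpha\rho_\alpha'(d_{n\alpha})}\right),O(n^{a_\beta})\right\},
 \label{cross2}\\
&\|W(\theta^\star)x^j\|_2=O(\sqrt n),\label{xw}\\
&\sum_{l\in M_\theta}\sup_{\theta\in H_\theta}\|x^j\circ\phi^l(\theta)\|_2
 =O\left(\frac{n^{1/2+\gamma_\theta}}{\sqrt{s_\theta}\log n}\right),
 \label{xphi}\\
&\sum_{k\in M_\alpha}\|x^j\circ x^k\circ X\beta_0\|_2=O(\sqrt n/r_\alpha),
 \qquad\sum_{k\in M_\beta}\|x^j\circ x^k\|_2=O(\sqrt n/r_\beta),\label{xx}\\
&\lambda_{\max}\{X_{1\alpha}^T\diag(|W(\delta)x^j|+|x^j\circ X\beta_0|)
 X_{1\alpha}\}=O(n).\label{quad2}
\end{align}
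\end{cond}

\subsection{Local minimizers}
The next result is deterministic, and we apply it to each of the three losses.
Let $Q(\delta)=\ell(\delta)+\lambda\sum_j\rho(|\delta^j|)$, where $\ell$ is
continuously differentiable and $\rho$ satisfies Condition \ref{condpen}. Call
$S=-n\nabla\ell$ the score. Let $\delta^0$ be a target with support $M$ whose
nonzero coordinates have absolute value at least $2d$, and let $H$ be the cube
of radius $r\le d$ about it.

\begin{prop}\label{newton}
Suppose that at each $\delta\in H$ we can write
\[
S(\delta)=g-J(\delta_1-\delta_1^0),
\]
where the vector $g$ and the matrix $J$ may depend on $\delta$. Suppose that
the row block $J_1$ is symmetric positive definite and that, with
$\Gamma=J_2J_1^{-1}$,
\begin{align}
\|J_1^{-1}g_1\|_\infty+n\lambda\rho'(d)\|J_1^{-1}\|_\infty&<r,\label{P1}\\
\|g_2-\Gamma g_1\|_\infty+n\lambda\rho'(d)\|\Gamma\|_\infty
 &<n\lambda\rho'(0+).\label{P2}
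\end{align}
Then every minimizer $\hat\delta$ of $Q$ over $H$ is a local minimizer of $Q$
on the whole space. With $g$ and $J$ evaluated at $\hat\delta$, it satisfies
\begin{equation}\label{P3}
\|J_1(\hat\delta_1-\delta_1^0)\|_\infty\le\|g_1\|_\infty+n\lambda\rho'(d).
\end{equation}
\end{prop}

\begin{remark}
The matrix $J_1$ need not be a Hessian. This matters for \eqref{theta}. When
$\Phi$ is nonlinear, the Hessian of the squared error contains a term
$-\sum_i\{Y_i-\Phi(x_i,\theta)\}\nabla^2\Phi(x_i,\theta)$, which the
second-order check in SSL leaves out. Proposition \ref{newton} works with the
Gauss--Newton matrix $B_\theta(\delta)$ alone.
\end{remark}

\subsection{Deviation}
Since $\hat\theta$ depends on the data, two of the noise terms must be bounded
uniformly over $H_\theta$. Let $H=\{h\in\mathbb{R}^s:\|h-h^0\|_\infty\le r\}$,
let $a:H\to\mathbb{R}^n$ be deterministic and continuously differentiable, and
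put $\Lambda=r\sum_{k=1}^s\sup_H\|\partial_ka\|_2$.

\begin{prop}\label{grid}
Let $\zeta_1,\dots,\zeta_n$ be independent with mean zero, and let $T>0$
satisfy $|\Mean\,\zeta_iI(|\zeta_i|>T)|\le T/\sqrt n$ for all $i$. For every
$t>0$,
\[
\Pr\left(\|\zeta\|_\infty\le T,\ \sup_{h\in H}|\{a(h)-a(h^0)\}^T\zeta|
 >T\Lambda\left\{2+\sqrt{2(s\log n+t)}\right\}\right)\le2e^{-t}.
\]
\end{prop}

\begin{remark}\label{gridrem}
In both applications $T\Lambda=O(\sqrt{n/s})$ and $t\ge\log n$, so the
threshold is $O(\sqrt{nt})$. Chaining would replace $s\log n$ by $s$, which
gains nothing in this range of $t$.
\end{remark}

\section{Conclusion}
The weak oracle property of all three estimators follows from one
deterministic proposition, elementary tail bounds and an expansion of each
score. The proof also identifies the estimators: any minimizers over
$H_\alpha$, $H_\theta$ and $H_\beta$ will do. Like Theorem 1 of SSL, our
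theorem does not assert that these local minimizers are strict or unique. We
have not revisited their results on limiting distributions and on the value
function.

\appendix
\section{Technical conditions}
These correspond to Conditions A.1 and A.3 of SSL. The requirement on $\pi_i$
appears in the text following their Condition A.1.

\subsection{The design matrix}
\begin{cond}\label{conddesign}
The $\pi_i$ are bounded away from $0$ and $1$. For $\iota\in\{\alpha,\beta\}$,
\begin{align}
&\|B_\iota^{-1}\|_\infty=O(b_\iota/n),\label{inv}\\
&\|X_{2\iota}^T\Delta X_{1\iota}B_\iota^{-1}\|_\infty
 \le\min\left\{C\frac{\rho_\iota'(0+)}{\rho_\iota'(d_{n\iota})},
 O(n^{a_\iota})\right\},\label{irr}\\
&\max_{j\le p}\lambda_{\max}\{X_{1\iota}^T\diag(|x^j|)X_{1\iota}\}=O(n).
 \label{quad1}
\end{align}
In the unbounded case, $\max_j\|x^j\|_\infty=o(n^{d_\beta}/\sqrt{\log n})$.
\end{cond}

\subsection{Penalty and regularization}
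Define
\[
\epsilon_\alpha=\sqrt{\frac{\log n}{n}}+s_\alpha r_\alpha^2,\qquad
\epsilon_\beta=\epsilon_\alpha+s_\beta r_\beta^2,\qquad
\epsilon_\theta=\sqrt{\frac{\log n}{n}}+s_\theta r_\theta^2 .
\]
\begin{cond}\label{condlambda}
We have $d_{n\alpha}\ge r_\alpha$, $d_{n\beta}\ge r_\beta$ and
$d_{n\theta}\gg r_\theta$. For $\iota\in\{\alpha,\beta,\theta\}$,
\begin{align}
b_\iota\epsilon_\iota&=o(r_\iota),&
b_{\alpha\beta}\epsilon_\alpha&=o(r_\beta),\label{bsmall}\\
b_\iota\lambda_\iota\rho_\iota'(d_{n\iota})&=o(r_\iota),&
b_{\alpha\beta}\lambda_\alpha\rho_\alpha'(d_{n\alpha})&=o(r_\beta).
\label{bias}
\end{align}
Moreover $s_\iota=O(n^{l_\iota})$ and
$\lambda_\iota\gg n^{-d_\iota}\log^2n$, where
\begin{gather*}
d_\alpha=\min(\tfrac12+a_\alpha,2\gamma_\alpha-l_\alpha)-a_\alpha,\qquad
d_\theta=\min(\tfrac12+a_\theta,2\gamma_\theta-l_\theta)-a_\theta,\\
d_\beta=\min(\tfrac12+a_\beta,2\gamma_\alpha-l_\alpha,
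 2\gamma_\beta-l_\beta)-a_\beta .
\end{gather*}
\end{cond}

Display \eqref{bsmall} is the list of growth conditions of SSL on
$b_\alpha,b_\beta,b_\theta,b_{\alpha\beta}$, multiplied out. For instance,
$b_\alpha\epsilon_\alpha=o(r_\alpha)$ says that $b_\alpha$ is both
$o(n^{1/2-\gamma_\alpha}\sqrt{\log n})$ and
$o\{n^{\gamma_\alpha}/(s_\alpha\log n)\}$.

\section{Proofs of Propositions \ref{newton} and \ref{grid}}
\begin{proof}[Proof of Proposition \ref{newton}]
Evaluate $g$ and $J$ at $\hat\delta$, and put $v=\hat\delta_1-\delta_1^0$. On
$H$ the coordinates in $M$ have absolute value at least $d$. Hence $n$ times
the penalty has a gradient $\eta$ with respect to $\delta_1$ at $\hat\delta$,
and $\|\eta\|_\infty\le n\lambda\rho'(d)$ by concavity. Define the Newton point
\[
v^*=J_1^{-1}(g_1-\eta),\qquad\text{so that}\qquad
n\nabla_{\delta_1}Q(\hat\delta)=J_1(v-v^*).
\]
By \eqref{P1}, $\|v^*\|_\infty<r$. Moving from $v$ towards $v^*$ therefore
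stays in $H$ and cannot decrease $Q$. This gives
\[
0\le n\nabla_{\delta_1}Q(\hat\delta)^T(v^*-v)=-(v-v^*)^TJ_1(v-v^*),
\]
and so $v=v^*$. Thus $\|v\|_\infty<r$, and \eqref{P3} holds.

The rest is the usual argument for the zero coordinates
\citep[cf.][Theorem 1]{fan2011}. We have
$S_2(\hat\delta)=g_2-\Gamma g_1+\Gamma\eta$, so \eqref{P2} gives
$|\partial_j\ell(\hat\delta)|<\lambda\rho'(0+)$ for $j\notin M$. By
continuity, every $\delta$ in a small $L_\infty$ ball about $\hat\delta$
satisfies $(\delta_1,0)\in H$ and
$|\partial_j\ell(\delta)|<\lambda\rho'(|\delta^j|)$ for $j\notin M$. For such
$\delta$, the function $\tau\mapsto Q(\delta_1,\tau\delta_2)$ has a
nonnegative derivative on $(0,1)$. Hence
$Q(\delta)\ge Q(\delta_1,0)\ge Q(\hat\delta)$.
\end{proof}

We use the inequalities of Hoeffding and Bernstein in the following form
\citep[Theorems 2.2.6 and 2.8.2]{vershynin2018}. Let the $\zeta_i$ be
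independent, $a\in\mathbb{R}^n$ and $t>0$. Each of the following holds with
probability at least $1-2e^{-t}$, where $c_0$ is an absolute constant:
\begin{align}
|a^T(\zeta-\Mean\zeta)|&\le T\|a\|_2\sqrt{2t}
 &&\text{if }|\zeta_i|\le T,\label{hoeff}\\
|a^T\zeta|&\le c_0\omega(\|a\|_2\sqrt t+\|a\|_\infty t)
 &&\text{if }\Mean\zeta_i=0,\ \|\zeta_i\|_{\psi_1}\le\omega.\label{bern}
\end{align}

\begin{proof}[Proof of Proposition \ref{grid}]
We may assume $a(h^0)=0$, and we may replace $\zeta_i$ by
$\zeta_i'=\zeta_iI(|\zeta_i|\le T)$. Then $\|\zeta'\|_2\le T\sqrt n$ and
$\|\Mean\zeta'\|_2\le T$. Integration along a segment gives
$\|a(h)-a(h')\|_2\le\Lambda\|h-h'\|_\infty/r$, and in particular
$\|a(h)\|_2\le\Lambda$. Cut $H$ into $n^s$ equal subcubes. By \eqref{hoeff},
with probability at least $1-2e^{-t}$ all their centers $h'$ satisfy
\[
|a(h')^T\zeta'|\le T\Lambda+T\Lambda\sqrt{2(s\log n+t)} .
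\]
Every $h\in H$ is within $r/n$ of a center $h'$, and then
$|\{a(h)-a(h')\}^T\zeta'|\le(\Lambda/n)T\sqrt n\le T\Lambda$.
\end{proof}

\section{Proof of Theorem \ref{main}}
Let $\hat\alpha$, $\hat\theta$ and then $\hat\beta$ minimize their losses over
the compact cubes $H_\alpha$, $H_\theta$ and $H_\beta$, with $\hat\alpha$
chosen as a function of $A=(A_1,\dots,A_n)^T$ alone. Then (a) and (b) hold by
construction, and it remains to check the hypotheses of Proposition
\ref{newton} three times. By enlarging $\bar c$, we may assume that $n$ is
large.

In each case $J_1$ will be $B_\iota$, and $\Gamma$ will be the matrix in
\eqref{irr} or \eqref{irrtheta}. So $\|\Gamma\|_\infty=O(n^{a_\iota})$, and
the second term of \eqref{P2} is at most $Cn\lambda_\iota\rho_\iota'(0+)$. The
second term of \eqref{P1} is $o(r_\iota)$ by \eqref{inv}, \eqref{invtheta} and
\eqref{bias}. It therefore suffices to prove that
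\begin{equation}\label{goal}
\|J_1^{-1}g_1\|_\infty=o(r_\iota),\qquad
\|g_2-\Gamma g_1\|_\infty=o(n\lambda_\iota),
\end{equation}
where for $\iota=\theta$ an additional $K_0r_\theta$ is allowed in the first
bound.

By the definition of the exponents, $n^{a_\iota}s_\iota r_\iota^2
=O(n^{-d_\iota}\log^2n)$ and $n^{a_\beta}s_\alpha r_\alpha^2
=O(n^{-d_\beta}\log^2n)$. Together with \eqref{noise} and the bounds on
$\log p$ and $\log q$, this gives
\begin{equation}\label{lam}
\begin{gathered}
\sqrt{\log(np)/n}+n^{a_\alpha}s_\alpha r_\alpha^2=o(\lambda_\alpha),\qquad
\sqrt{\log(np)/n}+n^{a_\beta}\epsilon_\beta=o(\lambda_\beta),\\
\sqrt{\log(nq)/n}+n^{-d_\theta}\sqrt{\log n}+n^{a_\theta}\epsilon_\theta
 =o(\lambda_\theta).
\end{gathered}
\end{equation}

Below, all $O$ and $o$ bounds are uniform over the cubes and hold outside an
event of probability $O(n^{-\nu})$. To bound $m$ coordinates at once, we apply
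the tail inequalities with $t=(\nu+1)\log n+\log m$, which allows $O(n)$
applications per coordinate. On a support $t=O(\log n)$, since the
invertibility of $B_\iota$ forces $s_\iota\le n$. Off the support $t$ is
$O\{\log(np)\}$ or $O\{\log(nq)\}$. Finally, put $z=A-\pi$ and $c=X\beta_0$,
so that
\[
Y=\mu+z\circ c+e .
\]

\textit{Step 1: the propensity score.} For $\delta\in H_\alpha$, put
$u=\delta_1-\alpha_1$, $U=X_{1\alpha}u$ and $D_i=\pi(x_i,\delta)-\pi_i$. The
first two derivatives of the logistic function are bounded by one, so
\begin{equation}\label{logit}
|D_i|\le|U_i|,\qquad|D_i-\Delta_{ii}U_i|\le U_i^2 .
\end{equation}
The score is $X^T(z-D)=g-Ju$, with
\[
J=X^T\Delta X_{1\alpha},\qquad g=X^Tz-X^T(D-\Delta U).
\]
By \eqref{logit} and \eqref{quad1},
$\|X^T(D-\Delta U)\|_\infty=O(ns_\alpha r_\alpha^2)$. With \eqref{hoeff} this
gives $\|g_1\|_\infty=O(n\epsilon_\alpha)$, and hence
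$\|J_1^{-1}g_1\|_\infty=O(b_\alpha\epsilon_\alpha)=o(r_\alpha)$.

For the second bound we project the noise first, as in
\citet{wainwright2009}. The columns of
$X_{2\alpha}-X_{1\alpha}\Gamma^T$ are
$\Delta^{-1/2}\{I-P(\Delta^{1/2}X_{1\alpha})\}\Delta^{1/2}x^j$, and have $L_2$
norm $O(\sqrt n)$. So \eqref{hoeff} and \eqref{lam} give
\[
\|g_2-\Gamma g_1\|_\infty
=O\{\sqrt{n\log(np)}+n^{1+a_\alpha}s_\alpha r_\alpha^2\}=o(n\lambda_\alpha).
\]
This proves \eqref{goal} for $\alpha$. From \eqref{P3} we also get
\begin{equation}\label{Bu}
\|B_\alpha(\hat\alpha_1-\alpha_1)\|_\infty
\le O(n\epsilon_\alpha)+n\lambda_\alpha\rho_\alpha'(d_{n\alpha}).
\end{equation}

\textit{Step 2: the working model.} For $\delta\in H_\theta$, put
$v=\delta_1-\theta_1^\star$. The score is
$\phi(\delta)^T\{Y-\Phi(\delta)\}=g-Jv$, with
$J=\phi(\delta)^T\phi_1(\delta)$ and
\[
g=\xi+\phi(\delta)^T\{\Phi-\Phi(\delta)+\phi_1(\delta)v\}
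 +\phi(\delta)^T(\mu-\Phi),\qquad\xi=\phi(\delta)^T(e+z\circ c).
\]
Coordinate $l$ of the middle term is the remainder at $\theta^\star$ in the
first-order Taylor expansion of $\theta\mapsto\phi^l(\delta)^T\Phi(\theta)$
about $\delta$. It is $O(ns_\theta r_\theta^2)$ by \eqref{hess}.

To bound $\xi$, put $\zeta_i=(e_i+z_ic_i)/(1+|c_i|)$ and
$a(\delta)=\phi^l(\delta)\circ(\one+|c|)$. Then
\[
\xi^l=(\phi^l)^Te+(\phi^l\circ c)^Tz+\{a(\delta)-a(\theta^\star)\}^T\zeta .
\]
The first two terms are $O(\sqrt{nt})$ by \eqref{phinorm}, \eqref{hoeff} and
\eqref{bern}. In the unbounded case this uses
$\|\phi^l\|_\infty\sqrt t=O(\sqrt n)$, which holds because
$t=O(n^{1-2d_\theta})$.

For the third term, note that $|\zeta_i|\le1+|e_i|$. In the bounded case, let
$T$ be a constant bound on the $|\zeta_i|$. Otherwise, take a constant
$\omega\ge\max_i\|\zeta_i\|_{\psi_1}$ and $T=(\nu+1)\omega\log n$. Then
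$\Pr(|\zeta_i|>T)\le2n^{-\nu-1}$, so the single event $\|\zeta\|_\infty>T$ has
probability at most $2n^{-\nu}$. Since $\Mean\zeta_i^2\le2\omega^2$, the
Cauchy--Schwarz inequality gives
$|\Mean\,\zeta_iI(|\zeta_i|>T)|\le2\omega/n\le T/\sqrt n$. In both cases
\eqref{dphi} says that $T\Lambda=O(\sqrt{n/s_\theta})$, so the third term is
$O(\sqrt{nt})$ by Proposition \ref{grid} and Remark \ref{gridrem}.

The contributions of the last term of $g$ to \eqref{goal} are exactly the
quantities in \eqref{mis1} and \eqref{mis2}. Therefore
\begin{align*}
\|J_1^{-1}g_1\|_\infty&\le K_0r_\theta+O(b_\theta\epsilon_\theta),\\
\|g_2-\Gamma g_1\|_\infty
&=O\{\sqrt{n\log(nq)}+n^{1+a_\theta}\epsilon_\theta
 +n^{1-d_\theta}\sqrt{\log n}\},
\end{align*}
and \eqref{goal} for $\theta$ follows from \eqref{bsmall} and \eqref{lam}.

\medskip
\textit{Step 3: the contrast.} Take $u$, $U$ and $D$ as in Step 1, evaluated
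at $\hat\alpha$, so that $A-\hat\pi=z-D$. Put $w=\mu-\hat\Phi$. For
$\delta\in H_\beta$, put $v=\delta_1-\beta_1$ and $V=X_{1\beta}v$. In the next
two displays all products are entrywise, and $\Delta$ acts as $\pi(1-\pi)$.
Since $A$ is binary, $z^2=\Delta+(1-2\pi)z$. The score is $X^T$ applied to
\begin{multline}\label{identity}
(z-D)\{w+e+Dc-(z-D)V\}\\
=\big[(z-D)e+z\{w+c\Delta U-(1-2\pi)V\}\big]+R-\Delta wU-\Delta V,
\end{multline}
where
\[
R=(zc-w)(D-\Delta U)-cD^2+(2z-D)DV .
\]
Let $\xi$ be $X^T$ applied to the square bracket in \eqref{identity}. The
score is then $g-Jv$, with
\[
J=X^T\Delta X_{1\beta},\qquad g=\xi+X^TR-\chi,\qquad
\chi=X^T\Delta W(\hat\theta)X_{1\alpha}u .
\]

We bound the three parts of $g$. By \eqref{logit} and $|2z_i-D_i|\le2$, we
have $|R_i|\le(1+|w_i|+2|c_i|)U_i^2+V_i^2$. So \eqref{quad2} and
\eqref{quad1} give
$\|X^TR\|_\infty=O(ns_\alpha r_\alpha^2+ns_\beta r_\beta^2)$.

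Next, coordinate $j$ of $\xi$ is
\begin{align*}
\xi^j={}&\{x^j\circ(A-\hat\pi)\}^Te+\{W(\theta^\star)x^j\}^Tz
 -\{x^j\circ(\hat\Phi-\Phi)\}^Tz\\
&+\sum_{k\in M_\alpha}u^k\{\Delta(x^j\circ x^k\circ c)\}^Tz
 -\sum_{k\in M_\beta}v^k\{(\one-2\pi)\circ x^j\circ x^k\}^Tz .
\end{align*}
Each of the five terms is $O(\sqrt{nt})$. For the first, condition on $A$.
This fixes $\hat\pi$ and leaves the law of $e$ unchanged. The coefficients are
bounded entrywise by $|x^j|$, so \eqref{hoeff} or \eqref{bern} applies as in
Step 2, now with $t=O(n^{1-2d_\beta})$. For the second, use \eqref{hoeff} and
\eqref{xw}. For the third, use Proposition \ref{grid} on $H_\theta$ with
$a(\theta)=x^j\circ\Phi(\theta)$, $\zeta=z$ and $T=1$; here
$\Lambda=O(\sqrt{n/s_\theta})$ by \eqref{xphi}. For the last two, apply
\eqref{hoeff} to each of the at most $2n$ inner products with $z$, and sum
using $|u^k|\le r_\alpha$, $|v^k|\le r_\beta$ and \eqref{xx}.

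Finally, $J_1^{-1}\chi_1$ and $\chi_2-\Gamma\chi_1$ are the matrices in
\eqref{cross1} and \eqref{cross2}, evaluated at $\hat\theta$, applied to the
vector $B_\alpha u$. That vector is bounded in \eqref{Bu}. Altogether,
\begin{align*}
\|J_1^{-1}g_1\|_\infty&=O(b_\beta\epsilon_\beta)
 +O(b_{\alpha\beta})\{\epsilon_\alpha
 +\lambda_\alpha\rho_\alpha'(d_{n\alpha})\},\\
\|g_2-\Gamma g_1\|_\infty
&=O\{\sqrt{n\log(np)}+n^{1+a_\beta}\epsilon_\beta\}+o(n\lambda_\beta).
\end{align*}
Now \eqref{goal} for $\beta$ follows from \eqref{bsmall}, \eqref{bias} and
\eqref{lam}, and the theorem is proved. \qed

\section{Counterexamples to the uncorrected statement}\label{appcounter}
This appendix justifies Remark \ref{corrections} and is not used in the proof.
In both examples $\alpha_0=0$, so $z_i=\pm1/2$, and (a) forces
$\hat\pi_i=1/2$. The errors are standard normal. The design has bounded
entries and contains an intercept. Unless stated otherwise, $\Phi\equiv0$,
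$q=1$, $\theta^\star=0$, and all tuning parameters equal $n^{-1/10}$.

All penalties are SCAD \citep{fan2001}, for which $\rho'(0+)=1$ and $\rho'$
vanishes beyond a fixed multiple of $\lambda$. The nonzero signals are at
least one in absolute value. For large $n$ the penalties are therefore flat
near the signals, so \eqref{bias} and the local concavity condition of SSL
hold trivially. A local minimizer satisfying (a) and (b) must then be the
unpenalized fit on the support, and its remaining scores must be at most
$n\lambda$ in absolute value.

\begin{exam}[The probability bound, and $\lambda_\alpha$]
Let $n=m^2$, and split the sample into $m$ blocks of size $m$. Let the columns
of $X$ be all $p=2^m$ sign vectors that are constant on blocks, with
$x^1=\one$. Take $\mu=0$ and $\beta_0=(1,0,\dots,0)^T$. Let
$\gamma_\iota=1/2$, $l_\iota=3/8$, $a_\alpha=0$, $a_\beta=a_\theta=3/8$, and
let all the $b$'s equal one. Then $d_\alpha=1/2$ and $d_\beta=d_\theta=1/4$.
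All the conditions of SSL hold, and so does \eqref{noise}.

Under (a) and (b), $\hat\beta_1-1=4z^Te/n$, and the right side has law
$N(0,4/n)$. For any constant $C_1$, it exceeds $C_1n^{-1/2}\log n$ with
probability at least $\exp\{-O(\log^2n)\}$. This is of larger order than
$1/p$, so the failure probability is not $O\{1/(n+p+q)\}$.

Now change $\lambda_\alpha$ to $n^{-1/3}$, which violates only the first part
of \eqref{noise}. The quantity $\|X^Tz\|_\infty$ is the sum of the absolute
values of the $m$ block sums of $z$. Its mean is of exact order $n^{3/4}$ and
its variance is at most $n/4$. With probability tending to one it exceeds
$n\lambda_\alpha=n^{2/3}$, and then $0$ is not a local minimizer of
\eqref{alpha}.
\end{exam}

\begin{exam}[$\lambda_\beta$ and $\lambda_\theta$]
Let $n=2^{12m}$ and $\varepsilon=n^{-1/12}$. Let $y\in\mathbb{R}^n$ have
$\varepsilon^2n$ nonzero entries, half equal to $1/\varepsilon$ and half to
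$-1/\varepsilon$. Let $f$ be a sign vector that sums to zero on each level set
of $y$. Then $\one,f,y$ are orthogonal, and each has norm $\sqrt n$. Take
$p=3$ and
\[
x^1=\one,\qquad
x^2=\frac{\one+\varepsilon(f+y)}{\sqrt{1+2\varepsilon^2}},\qquad x^3=f .
\]
The inverse Gram matrix of $x^1,x^2$ has norm $O(\varepsilon^{-2}/n)$. The
regression of $x^3$ on $x^1,x^2$ has coefficients $O(1/\varepsilon)$ and
residual $(f-y)/2$. Let $\gamma_\iota=1/3$, $l_\iota=1/8$, $a_\iota=1/12$, and
let all the $b$'s equal $n^{1/6}$. Then $d_\iota=11/24>4/9$. Each of the
following settings satisfies the conditions of SSL and violates just one part
of \eqref{noise}.
\begin{enumerate}
\item[(i)] Take $\mu=y$, $\beta_0=(1,1,0)^T$ and $\lambda_\beta=n^{-4/9}$.
Since $z_i^2=1/4$, the third score of \eqref{beta} at the fit on the support
is $\frac12\sum_iz_i(f_i-y_i)(y_i+e_i)$.
\item[(ii)] Take $\Phi(\theta)=X\theta$, $\theta^\star=(1,1,0)^T$,
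$\mu=X\theta^\star$, $X\beta_0=f+y$ and $\lambda_\theta=n^{-4/9}$. The third
score of \eqref{theta} at the fit on the support is
$\frac12\sum_i(f_i-y_i)\{e_i+z_i(f_i+y_i)\}$.
\end{enumerate}
Both scores equal $-\frac12\sum_iz_iy_i^2+O_p(\sqrt n)$. After division by
$\sqrt n/\varepsilon=n^{7/12}$, they converge in law to $N(0,1/16)$. Since
$n\lambda=n^{5/9}=o(n^{7/12})$, the conclusion of the theorem fails with
probability tending to one.
\end{exam}

\begin{thebibliography}{99}
\bibitem[Bertsekas(1999)]{bertsekas1999}
Bertsekas, D. P. (1999). \emph{Nonlinear Programming}, 2nd ed. Athena
Scientific.

\bibitem[Fan and Li(2001)]{fan2001}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96,
1348--1360.

\bibitem[Fan and Lv(2011)]{fan2011}
Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with
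NP-dimensionality. \emph{IEEE Trans. Inform. Theory} 57, 5467--5484.
arXiv:0910.1119.

\bibitem[Jeng et~al.(2018)]{jeng2018}
Jeng, X. J., Lu, W. and Peng, H. (2018). High-dimensional inference for
personalized treatment decision. \emph{Electron. J. Stat.} 12, 2074--2089.

\bibitem[Loh and Wainwright(2017)]{loh2017}
Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence:
a case for nonconvex regularization. \emph{Ann. Statist.} 45, 2455--2482.
arXiv:1412.5632.

\bibitem[Lu et~al.(2013)]{lu2013}
Lu, W., Zhang, H. H. and Zeng, D. (2013). Variable selection for optimal
treatment decision. \emph{Stat. Methods Med. Res.} 22, 493--504.

\bibitem[Lv and Fan(2009)]{lv2009}
Lv, J. and Fan, Y. (2009). A unified approach to model selection and sparse
recovery using regularized least squares. \emph{Ann. Statist.} 37, 3498--3528.

\bibitem[Murphy(2003)]{murphy2003}
Murphy, S. A. (2003). Optimal dynamic treatment regimes. \emph{J. R. Stat.
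Soc. Ser. B} 65, 331--355.

\bibitem[Qian and Murphy(2011)]{qian2011}
Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized
treatment rules. \emph{Ann. Statist.} 39, 1180--1210.

\bibitem[Ravikumar et~al.(2011)]{ravikumar2011}
Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011).
High-dimensional covariance estimation by minimizing $\ell_1$-penalized
log-determinant divergence. \emph{Electron. J. Stat.} 5, 935--980.

\bibitem[Shi et~al.(2018)]{shi2018}
Shi, C., Fan, A., Song, R. and Lu, W. (2018). High-dimensional $A$-learning
for optimal dynamic treatment regimes. \emph{Ann. Statist.} 46, 925--957.

\bibitem[Shi, Song and Lu(2016)]{ssl}
Shi, C., Song, R. and Lu, W. (2016). Robust learning for optimal treatment
decision with NP-dimensionality. \emph{Electron. J. Stat.} 10, 2894--2921.
arXiv:1510.04378.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge
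University Press.

\bibitem[Wainwright(2009)]{wainwright2009}
Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy
sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Trans. Inform. Theory} 55, 2183--2202.

\bibitem[Watkins and Dayan(1992)]{watkins1992}
Watkins, C. J. C. H. and Dayan, P. (1992). $Q$-learning. \emph{Machine
Learning} 8, 279--292.

\bibitem[Zhang and Zhang(2012)]{zhang2012}
Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization
for high-dimensional sparse estimation problems. \emph{Statist. Sci.} 27,
576--593. arXiv:1108.4988.
\end{thebibliography}

\end{document}
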